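# Differentially Private Multi-Party Sketching Against One Curious Party

Claude

*Autonomous unpublished manuscript*

**Abstract:** Several organizations estimate the size of the union of their sets by feeding sketches to a secure computation. We ask how short the sketches can be if the organizations hold different, correlated keys. We model the secure computation as an ideal functionality and require statistical $(\epsilon,\delta)$-differential privacy against semi-honest parties. There is a fixed number $N\ge3$ of parties, and the allowed error is $\alpha n$ on unions of size at most $n$, where $n$ is sufficiently large and $\delta\le1/(4n)$.

Against one corrupted party, the optimal sketch length is $\Theta(\alpha^{-2}+\alpha^{-4/3}\epsilon^{-2/3})$ bits, and it is attained with $\delta=0$. The standard approach, a shared hash followed by noise, has length linear in $1/\epsilon$. When $\delta>0$, a second round reduces the dependence to $\epsilon^{-1/2}$, up to logarithmic factors. No number of rounds improves this exponent.

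Against two colluding parties, neither keys nor interaction help: the optimal cost is $\Theta(\alpha^{-2}+\alpha^{-1}\epsilon^{-1})$.

**Keywords:** differential privacy, cardinality sketches, secure computation, communication complexity

## 1 Introduction

Sketches let organizations count their distinct users without passing every record through secure multi-party computation (MPC). A common hash function selects a few items that determine the estimate, and only information about these items enters the MPC.

Choi, Dachman-Soled, Kulkarni and Yerukhimovich [7] showed that privacy depends on who knows this hash. With a secret hash, the LogLog sketch of a large set is differentially private (DP) without noise. Hashing every item obliviously takes linear communication, however, so their multi-party protocol publishes the hash and adds noise. With $K$ counters, its relative error is roughly $1/\sqrt K+1/(\epsilon K)$, ignoring a logarithm. The sketch therefore grows linearly in $1/\epsilon$.

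These two options are extremes: either nobody knows which items matter, or everybody does. Most experiments in [7] involve three parties with an honest majority, so the adversary sees what just one party sees. This suggests a question.

> *Can the parties sketch the same sample while each one alone knows too little to exploit it? If so, how much shorter do the sketches become?*

**The difficulty.** To count an item once, the parties must all report on that item. A party that is told the sample knows which users influence the output. A party that is not told must spread a short message over many items.

**Our approach.** We split the computation into trials and withhold the sample from at most one party in each. That party sends a single bit, weakly correlated with all its data in the trial. We also run trials in which everybody is told the sample, and count these with a *negative* sign. A party that is told the sample cannot tell which sign applies. From its point of view, the trial contributes a fair coin, although the trial is biased toward the right answer overall.

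### 1.1 Our Contribution

The *cost* of a protocol is the largest number of bits that one party sends to the functionality. The table gives the optimal cost against $t$ semi-honest corruptions.

| | One round | Any number of rounds |
|---|---|---|
| $t=1$ | $\Theta(\alpha^{-2}+\alpha^{-4/3}\epsilon^{-2/3})$ | $\Omega(\alpha^{-2}+\alpha^{-1}\epsilon^{-1/2})$ and $O(\alpha^{-2}\epsilon^{-1/2}\ell^2)$ |
| $2\le t<N$ | $\Theta(\alpha^{-2}+\alpha^{-1}\epsilon^{-1})$ | $\Theta(\alpha^{-2}+\alpha^{-1}\epsilon^{-1})$ |

Here $N\ge3$ is fixed, $\alpha\le1/64$, $\epsilon\le1$, $\delta\le1/(4n)$, and $n$ exceeds a fixed polynomial in $1/\alpha$ and $1/\epsilon$. The bound involving $\ell=O(\log\frac1{\alpha\epsilon\delta})$ needs $\delta>0$, and its threshold on $n$ also depends on $\ell$. The other upper bounds hold with $\delta=0$.

**An optimal sketch for one corruption.** Our main protocol is non-interactive once keys have been distributed. To our knowledge, it is the first information-theoretic protocol for three or more curious data holders whose cost is sublinear in $1/\epsilon$. The matching lower bound allows arbitrary keys, randomized sketches and noise mechanisms.

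**Interaction helps.** Without privacy, one round is optimal for this problem. With one corruption, two rounds are polynomially better than one. For constant $\alpha$, they are optimal up to logarithmic factors.

**The gain ends at two corruptions.** If two parties may collude, a shared hash with Laplace noise is optimal even among interactive protocols.

These results are asymptotic. They improve on the shared hash when $\epsilon\ll\alpha$, as when a privacy budget is divided among many releases. They reduce the input to the MPC, while local memory increases.

### 1.2 Organization

Section 2 discusses earlier work, and Section 3 fixes the model. Sections 4 and 5 give the protocols, Section 6 gives the lower bounds, and Section 7 concludes. The main theorems are proved in the appendices.

## 2 Background and Related Work

### 2.1 Private Cardinality Estimation

**Secret hash.** Noiseless privacy was proved for LogLog in [7], for a Flajolet–Martin sketch by Smith et al. [22], and for a broad class of sketches by Dickens et al. [10]. It fails when the adversary knows the hash [9]. Wang et al. [23] point out that a curious data holder is such an adversary.

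**Shared hash.** The MPC protocols in [7, 13, 14, 23] combine sketches built with a common hash and add noise. Pagh and Stausholm [21] add noise to the sketch itself. In these constructions, the sketch size needed for a fixed relative error grows at least linearly in $1/\epsilon$.

**Encrypted hash.** For two-party min-hash, Liang et al. [18] keep the hash secret with sublinear communication by using fully homomorphic encryption. Such protocols are only computationally private, and our lower bounds do not apply to them.

### 2.2 Lower Bounds and Techniques

Beimel et al. [4] and McGregor et al. [20] prove lower bounds for distributed DP without a trusted party. Dinur et al. [11] and Epasto et al. [12] prove memory lower bounds for private algorithms. In our model a trusted party with unlimited memory is available, and the cost arises from what it reveals by asking for data.

Our one-bit encoding is a random access code with shared randomness [3], obtained through a Kashin-type representation [19]. Our signed trials are in the spirit of multi-server private information retrieval [8].

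The lower bounds use the level-one Fourier bound of Girish, Sinha, Tal and Wu [16], the earlier rectangle argument of Girish, Raz and Tal [15], and the passage from biased coins to Fourier coefficients found in Agrawal [1]. We combine these with privacy by splitting one party's posterior into large and small coordinates. The $\Omega(\alpha^{-2})$ term is the known Gap-Hamming bound [6, 16].

## 3 Definitions and Preliminaries

Throughout, $N\ge3$, $0<\alpha\le1/64$ and $0<\epsilon\le1$. Party $P_p$ holds a subset $X_p$ of a finite universe $U$. We write $D=|\bigcup_pX_p|$.

We use the standard $d$-wise independent uniform sign vectors in $\{\pm1\}^m$. They have seeds of $O(d\log2m)$ bits, and each sign is determined by an $\mathbb F_2$-linear function of the seed.

### 3.1 The Model

**Definition 3.1.** *A protocol is run by the parties and a trusted, stateful functionality $\mathcal F$, all with private coins. In each round, $\mathcal F$ privately sends each party a query, which also fixes the length of the reply, and the party privately replies. Finally, $\mathcal F$ announces an output. The* cost *is the worst-case total length of one party's replies.*

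In a one-round protocol, the queries are input-independent keys and the replies are sketches. This includes the design of [7], with its MPC replaced by the ideal functionality. With more rounds, $\mathcal F$ can also relay messages between parties.

**Definition 3.2.** *The* view *of a coalition consists of its coins, queries and replies, together with the output. A protocol is* $(\epsilon,\delta)$-DP against $t$ corruptions *if, for every coalition of at most $t$ parties and every event $E$,*

$$\Pr[\mathrm{view}(X)\in E]\le e^\epsilon\Pr[\mathrm{view}(X')\in E]+\delta$$

*whenever $X$ and $X'$ differ by adding or removing one item at one party outside the coalition.*

**Definition 3.3.** *A protocol is* $(\alpha,n)$-accurate *if, whenever $D\le n$, its output is within $\alpha n$ of $D$ with probability at least $0.9$.*

### 3.2 From Sets to Bitmaps

Let $K\le n$. A public random hash sends each item to each of $K$ cells with probability $1/n$, and otherwise discards it. Let $x^p_i=1$ if no item of $X_p$ lands in cell $i$, and $x_i^p=0$ otherwise. When $n/K$ is a power of two, this is a LogLog sketch with each counter compared to a threshold. The fraction of cells left empty by the union is

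$$\mu=\frac1K\sum_{i=1}^K\prod_{p=1}^Nx_i^p .$$

For protocols on bitmaps, neighboring inputs differ in one bit.

**Lemma 3.4.** *Let $160/\alpha^2\le K\le n$. Suppose that a bitmap protocol outputs $\hat\mu$ with $\mathbb E(\hat\mu-\mu)^2\le\alpha^2/640$ on every input. Then there is an $(\alpha,n)$-accurate protocol with the same cost, rounds and privacy. Privacy holds for every fixed hash.*

*Proof.* One item affects at most one bit, which gives privacy. Over the hash, $\mathbb E\mu=\psi(D):=(1-1/n)^D$. Distinct cells have non-positive covariance because $1-2/n\le(1-1/n)^2$. Hence $\mathrm{Var}\,\mu\le1/(4K)$, and $\mathbb E(\hat\mu-\psi(D))^2\le\alpha^2/160$.

By Markov's inequality, $|\hat\mu-\psi(D)|\le\alpha/4$ with probability at least $0.9$. Clip $\hat\mu$ to $[\psi(n),1]$ and apply $\psi^{-1}$. Since $|\psi'|\ge1/(4n)$ on $[0,n]$, the error is at most $\alpha n$. □

Sending whole bitmaps and releasing $\mu+Lap(1/(\epsilon K))$ gives the standard shared-hash protocol (cf. [7, 13]).

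**Fact 3.5.** *For some $K=O(\alpha^{-2}+\alpha^{-1}\epsilon^{-1})$ and all $n\ge K$, there is a one-round $(\alpha,n)$-accurate protocol of cost $K$ that is $(\epsilon,0)$-DP against $N-1$ corruptions.*

**Relative error.** The scale $n$ need not be known. Let $L=\lceil\log_2|U|\rceil+2$, and run parallel copies with parameters $(\alpha/\sqrt L,\epsilon/L,\delta/L)$ at all powers of two $n\in[K,2^L]$. With probability at least $0.9$, every copy estimates its $\psi(D)$ within $\alpha/4$. Use the smallest $n$ with $\hat\mu\ge1/2$. If $D\ge2K$, the bounds $4^{-D/n}\le\psi(D)\le e^{-D/n}$ show that this $n$ exists and that $n/5\le D\le n$. Our protocols thus give relative error $5\alpha$ with a $\mathrm{poly}(L)$ factor in cost.

## 4 A One-Round Protocol

### 4.1 Trials That Cancel

Let $\kappa=2N-1$. Each trial has a secret role $R\in\{0,\dots,N\}$, where

$$\Pr[R=0]=\frac{N-1}\kappa,\qquad\Pr[R=p]=\frac1\kappa\quad(1\le p\le N).$$

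If $R\ge1$, party $P_R$ is *blind*. All other parties are *sighted*. A sighted party is told the trial's sample $\sigma$, but not $R$. The trial produces a sign $Y$.

**Lemma 4.1.** *Let $\sigma$ be independent of $R$. Suppose that $\mathbb E[Y\mid\sigma,R=0]=-a(\sigma)$ and $|\mathbb E[Y\mid\sigma,R=p]-a(\sigma)|\le\beta$ for all $p\ge1$. Then, for every party $P_c$,*

$$\big|\mathbb EY-\mathbb Ea(\sigma)/\kappa\big|\le\beta\qquad\text{and}\qquad\big|\mathbb E[Y\mid\sigma,R\ne c]\big|\le\beta .$$

*Proof.* The positive roles have total probability $N/\kappa$, and the negative role has probability $(N-1)/\kappa$. Excluding $R=c$ makes these equal. □

The next lemma lets a blind party answer for every cell at once, with an exact expectation.

**Lemma 4.2.** *Let $s\in\{\pm1\}^m$ be 4-wise independent and let $\gamma=1/\sqrt{3m}$. For each $x\in\{0,1\}^m$, there is a function $f_x$ with values in $[-1,1]$ such that $\mathbb E[f_x(s)s_i]=\gamma x_i$ for all $i$.*

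*Proof.* The set $\{\mathbb E[f(s)s]:|f|\le1\}$ is compact and convex, and its support function at $y$ is $\mathbb E|\langle s,y\rangle|$. By Hölder's inequality,

$$\mathbb E|\langle s,y\rangle|\ge\frac{(\mathbb E\langle s,y\rangle^2)^{3/2}}{(\mathbb E\langle s,y\rangle^4)^{1/2}}\ge\frac{\|y\|_2}{\sqrt3}.$$

The set therefore contains the ball of radius $1/\sqrt3$, which contains $\gamma x$. □

There are $\mathrm{poly}(m)$ seeds, so linear programming computes $f_x$ in polynomial time.

### 4.2 The Protocol

> **Parameters:** $k$ and $m$. The $K=km$ cells form $k$ blocks of $m$ cells.
>
> For each block, run an independent trial, with $x^p$ denoting $P_p$'s bits in that block.
>
> 1. $\mathcal F$ independently draws a role $R$, a uniform $I\in[m]$ and a 4-wise independent $s$. It sends $I$ to the sighted parties and the seed of $s$ to the blind party.
> 2. A sighted party $P_q$ replies with $x_I^q$. A blind party $P_p$ replies with a random sign $M$ of mean $f_{x^p}(s)$.
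> 3. $\mathcal F$ draws a sign $Y$. Its mean is $s_IM\prod_{q\ne R}x_I^q$ if $R\ge1$, and $-\gamma\prod_qx_I^q$ if $R=0$.
>
> $\mathcal F$ draws an integer $Z$ with $\Pr[Z=z]\propto e^{-|z|/\sqrt k}$ and outputs
> $$\hat\mu=\frac{\kappa}{\gamma k}\Big(\sum_{j=1}^kY_j+2Z\Big).$$

**Fig. 1.** One-round protocol for one corruption.

**Theorem 4.3.** *There is a one-round $(\alpha,n)$-accurate protocol that is $(\epsilon,0)$-DP against one corruption and has cost*

$$k=O\Big(\frac{N^2}{\alpha^2}+\Big(\frac{N^2}{\alpha^2\epsilon}\Big)^{2/3}\Big),$$

*provided that $n\ge k+\sqrt k/\epsilon$.*

Appendix A contains the proof. Informally, each trial carries a signal of order $1/\sqrt m$, so accuracy requires $k\approx m/\alpha^2$. To a sighted party, the trial is a fair coin. To a blind party, one user moves its mean by at most $1/m$, against noise of order $\sqrt k$. Solving $\epsilon\approx1/(m\sqrt k)$ gives the exponent $2/3$.

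**Realizing the functionality.** Each key has $O(k\log2m)$ bits, apart from the public hash. For fixed $N$, the functionality has circuits of size $k\cdot\mathrm{polylog}(K/\eta)$, up to statistical error $\eta$ in sampling. One corruption leaves an honest majority, so the BGW protocol [5] evaluates these circuits with the keys padded to a common length. The total communication is then within a polylogarithmic factor of $k$.

## 5 Using a Second Round

A second round lets $\mathcal F$ hear from the sighted parties first. It can then plant their answers in the signs that it gives the blind party, so that $r$ sampled cells add up coherently. The blind party also answers for $r-1$ decoy rows, which hides the row that matters. Below, $\mathrm{clip}$ denotes truncation to $[-1,1]$.

> **Parameters:** $T$, $r$, an even $\ell\ge2$, and $w=36r\ell$. The $K=Tr^2w$ cells form $T$ arrays, each with $r$ rows and $rw$ columns. The columns are divided into $r$ strips of width $w$.
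>
> For each array, run an independent trial.
>
> 1. $\mathcal F$ independently draws a role $R$, a uniform row $J$, and a set $S$ with one uniform column from each strip. Each sighted party $P_q$ receives $(J,S)$ and replies with $(x^q_{J,i})_{i\in S}$.
> 2. If $R=p\ge1$, write $z_{j,i}=\prod_{q\ne p}x_{j,i}^q$. $\mathcal F$ draws the seed of an $(r+\ell)$-wise independent $v\in\{\pm1\}^{rw}$, conditioned on $v_i=1$ for every $i\in S$ with $z_{J,i}=1$. It sends the seed to $P_p$. For each row $j$, $P_p$ replies with a sign $M_j$ of mean $\mathrm{clip}(\langle v,x_j^p\rangle/w)$.
> 3. $\mathcal F$ draws a sign $Y$. Its mean is $M_J/2$ if $R\ge1$, and $-a(J,S)$ if $R=0$, where
> $$a(J,S)=\frac1{2w}\sum_{i\in S}\prod_qx^q_{J,i}.$$
>
> $\mathcal F$ outputs $\hat\mu$, equal to $72\ell\kappa$ times the average of the $T$ signs $Y$.

**Fig. 2.** Two-round protocol for one corruption.

**Theorem 5.1.** *Let $0<\delta<1$. For some $\ell=O(\log\frac N{\alpha\epsilon\delta})$, there is a two-round $(\alpha,n)$-accurate protocol that is $(\epsilon,\delta)$-DP against one corruption and has cost $O(N^2\ell^2\alpha^{-2}\epsilon^{-1/2})$. It requires $n\ge CN^2\ell^3\alpha^{-2}\epsilon^{-3/2}$ for an absolute constant $C$.*

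The proof is in Appendix B. A trial costs $r$ bits, and a given cell is sampled with probability $1/(rw)\approx1/r^2$. The main step is to show that the seed leaks at no greater rate.

The conditioned seed can be sampled by solving a linear system. Queries take $O((r+\ell)\log(rw))$ bits per trial, so counting them changes the cost only by logarithmic factors.

## 6 Lower Bounds

**Theorem 6.1.** *Let $|U|\ge n\ge3/\alpha^2$ and $\delta\le1/(4n)$. Every $(\alpha,n)$-accurate protocol has cost $B=\Omega(\alpha^{-2})$. If it is $(\epsilon,\delta)$-DP against $t$ corruptions, then:*

1. *If $t\ge2$, then $B=\Omega(\alpha^{-1}\epsilon^{-1})$.*
2. *If $t\ge1$, then $B=\Omega(\alpha^{-1}\epsilon^{-1/2})$.*
3. *If $t\ge1$ and there is one round, then $B=\Omega(\alpha^{-4/3}\epsilon^{-2/3})$.*

*The constants are absolute.*

The proof, in Appendix C, uses accuracy only for $n/2\le D\le n$. It therefore also applies to relative error $\alpha$.

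For a concrete separation, fix $N$ and $\alpha$, and take $n=\lceil\epsilon^{-2}\rceil$ and $\delta=n^{-2}$. As $\epsilon\to0$, the cost against one corruption is $\Theta(\epsilon^{-2/3})$ with one round and $O(\epsilon^{-1/2}\log^2(1/\epsilon))$ with two.

**Intuition.** The size of a union of three sets depends on a three-way correlation that no pair of the sets reveals. An accurate protocol must detect this correlation. Consider the items about which $P_2$'s replies say a lot. They are few, and $P_2$ knows which they are, so privacy limits their contribution. The remaining items carry small weights, and the other two parties need long messages to make use of them.

**The hypotheses.** Some restriction on $\delta$ is necessary. A given item enters a bitmap of $K=O(\alpha^{-2})$ cells with probability $K/n$, so the noiseless protocol is $(0,K/n)$-DP.

Three parties are also necessary. With two, $2D=|X_1|+|X_2|+\|1_{X_1}-1_{X_2}\|_2^2$. The norm of an AMS sketch [2] has sensitivity one for every hash. Adding Laplace noise to this norm and to $|X_1|+|X_2|$ gives cost $O(\alpha^{-2}\log|U|)$ once $n$ exceeds a large multiple of $(\alpha\epsilon)^{-2}$.

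## 7 Conclusion and Future Work

Against one curious party, correlated keys lower the exponent of $1/\epsilon$ from $1$ to $2/3$. With approximate privacy, interaction lowers it to $1/2$. Both exponents are optimal in our model, and a second corruption restores the exponent $1$.

We have not determined the joint dependence on $\alpha$ and $\epsilon$ for interactive protocols with one corruption, or the optimal dependence on $N$. We also do not know whether the exponent $1/2$ is attainable with $\delta=0$. The protocols have not been implemented, and their constants would need to be reduced for practical use.

## References

[1] R. Agrawal. Coin theorems and the Fourier expansion. *Chicago J. Theor. Comput. Sci.*, 2020.

[2] N. Alon, Y. Matias, and M. Szegedy. The space complexity of approximating the frequency moments. *JCSS*, 1999.

[3] A. Ambainis, D. Leung, L. Mančinska, and M. Ozols. Quantum random access codes with shared randomness. arXiv:0810.2937.

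[4] A. Beimel, K. Nissim, and E. Omri. Distributed private data analysis: Simultaneously solving how and what. *CRYPTO*, 2008.

[5] M. Ben-Or, S. Goldwasser, and A. Wigderson. Completeness theorems for non-cryptographic fault-tolerant distributed computation. *STOC*, 1988.

[6] A. Chakrabarti and O. Regev. An optimal lower bound on the communication complexity of Gap-Hamming-Distance. *SIAM J. Comput.*, 2012.

[7] S. G. Choi, D. Dachman-Soled, M. Kulkarni, and A. Yerukhimovich. Differentially-private multi-party sketching for large-scale statistics. *PoPETs*, 2020(3):153–174.

[8] B. Chor, O. Goldreich, E. Kushilevitz, and M. Sudan. Private information retrieval. *FOCS*, 1995.

[9] D. Desfontaines, A. Lochbihler, and D. Basin. Cardinality estimators do not preserve privacy. *PoPETs*, 2019(2):26–46.

[10] C. Dickens, J. Thaler, and D. Ting. Order-invariant cardinality estimators are differentially private. *NeurIPS*, 2022.

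[11] I. Dinur, U. Stemmer, D. P. Woodruff, and S. Zhou. On differential privacy and adaptive data analysis with bounded space. arXiv:2302.05707.

[12] A. Epasto, X. Lyu, and P. Manurangsi. Keeping a secret requires a good memory: Space lower-bounds for private algorithms. arXiv:2602.12209.

[13] E. Fenske, A. Mani, A. Johnson, and M. Sherr. Distributed measurement with private set-union cardinality. *CCS*, 2017.

[14] B. Ghazi, B. Kreuter, R. Kumar, P. Manurangsi, J. Peng, E. Skvortsov, Y. Wang, and C. Wright. Multiparty reach and frequency histogram: Private, secure, and practical. *PoPETs*, 2022(1):373–395.

[15] U. Girish, R. Raz, and A. Tal. Quantum versus randomized communication complexity, with efficient players. *ITCS*, 2021.

[16] U. Girish, M. Sinha, A. Tal, and K. Wu. Fourier growth of communication protocols for XOR functions. *FOCS*, 2023. arXiv:2307.13926.

[17] R. Impagliazzo, C. Moore, and A. Russell. An entropic proof of Chang's inequality. *SIAM J. Discrete Math.*, 2014.

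[18] M. Liang, S. G. Choi, D. Dachman-Soled, L. Liu, and A. Yerukhimovich. On the privacy of sublinear-communication Jaccard index estimation via min-hash. *IACR Communications in Cryptology*, 1(4).

[19] Y. Lyubarskii and R. Vershynin. Uncertainty principles and vector quantization. *IEEE Trans. Inf. Theory*, 2010.

[20] A. McGregor, I. Mironov, T. Pitassi, O. Reingold, K. Talwar, and S. Vadhan. The limits of two-party differential privacy. *FOCS*, 2010.

[21] R. Pagh and N. M. Stausholm. Efficient differentially private $F_0$ linear sketching. arXiv:2001.11932.

[22] A. Smith, S. Song, and A. Thakurta. The Flajolet-Martin sketch itself preserves differential privacy: Private counting with minimal space. *NeurIPS*, 2020.

[23] P. Wang, C. Yang, D. Xie, J. Zhao, H. Li, J. Tao, and X. Guan. An effective and differentially private protocol for secure distributed cardinality estimation. arXiv:2302.02158.

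## A Proof of Theorem 4.3

Use Figure 1 with $m=\lceil1/(\epsilon\sqrt k)\rceil$, so that $K\le k+\sqrt k/\epsilon\le n$. Each party sends $k$ bits. By Lemma 4.2, every trial satisfies Lemma 4.1 with $\sigma=I$, $a(I)=\gamma\prod_qx_I^q$ and $\beta=0$.

**Accuracy.** Lemma 4.1 gives $\mathbb E\hat\mu=\mu$. The noise has variance $1/(2\sinh^2(1/(2\sqrt k)))\le2k$. Therefore

$$\mathrm{Var}\,\hat\mu\le\frac{3m\kappa^2}{k^2}(k+8k)\le27\kappa^2\Big(\frac1k+\frac1{\epsilon k^{3/2}}\Big).$$

For $k$ of the stated order, this is at most $\alpha^2/640$, and $K\ge k\ge160/\alpha^2$. Lemma 3.4 applies.

**Privacy.** Let $P_c$ be corrupted, and flip one bit of another party in block $j$. The coins, queries and replies of $P_c$ have the same distribution on both inputs, so we condition on them. The signs $Y_1,\dots,Y_k$ remain independent, and only the law of $Y_j$ can change.

If $P_c$ is sighted in trial $j$, then $Y_j$ has mean zero on both inputs by Lemma 4.1. If $P_c$ is blind, then $I$ is still uniform, and $Y_j$ has mean

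$$\frac Mm\sum_{i=1}^ms_i\prod_{q\ne c}x_i^q .$$

The flip changes this by at most $1/m$. In either case, $\pi=\Pr[Y_j=1]$ changes by at most $1/(2m)$.

Fix an output value, and let $A_\pm$ be its probability given $Y_j=\pm1$. These numbers are the same on both inputs. Changing $Y_j$ is equivalent to shifting $Z$ by one, so they differ by a factor of at most $e^{1/\sqrt k}$. The probability of the output is $\pi A_++(1-\pi)A_-$, which is at least $\min(A_+,A_-)$. It changes by at most

$$\frac{e^{1/\sqrt k}-1}{2m}\min(A_+,A_-)\le\frac{\min(A_+,A_-)}{m\sqrt k}\le\epsilon\min(A_+,A_-).$$

The likelihood ratio is thus at most $1+\epsilon\le e^\epsilon$. □

## B Proof of Theorem 5.1

Use Figure 2 with $r=\lceil\epsilon^{-1/2}\rceil$. Choose an even $\ell=O(\log\frac N{\alpha\epsilon\delta})$ such that $\beta:=r2^{-\ell}$ satisfies

$$2r\beta\le\delta\qquad\text{and}\qquad72\ell\kappa\beta\le\alpha/40 .$$

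Let $T=\lceil(40\cdot72\ell\kappa/\alpha)^2\rceil$. The cost is $Tr$, and $K=36Tr^3\ell$ lies between $160/\alpha^2$ and $n$.

**A tail bound.** A sum of at most $b$ uniform $\ell$-wise independent signs has $\ell$-th moment at most $(\ell b)^{\ell/2}$. It therefore exceeds $2\sqrt{\ell b}$ in absolute value with probability at most $2^{-\ell}$.

Condition on $R\ge1$, $J$ and $S$. At most one sign per strip is planted, and the unplanted signs are uniform and $\ell$-wise independent. For a fixed set $A$ of columns, each of the following thus fails with probability at most $2^{-\ell}$:

$$\Big|\sum_{i\in A}v_i\Big|\le r+2\sqrt{\ell rw}\le\frac w2, \tag{1}$$

$$\Big|\sum_{i\in A}v_i\Big|\le1+2\sqrt{\ell w}\le\frac w{2\sqrt r}\quad\text{if $A$ lies in one strip.} \tag{2}$$

**Accuracy.** Given $J$, $S$ and $R=p\ge1$, the mean of $\langle v,x_J^p\rangle/w$ is $2a(J,S)$. By (1), clipping changes this variable with probability at most $2^{-\ell}$, and the change is at most $r$. Lemma 4.1 therefore applies with $\sigma=(J,S)$ and our $\beta$.

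Averaged over the arrays, $\mathbb Ea=r\mu/(2w)=\mu/(72\ell)$. Hence $\hat\mu$ has bias at most $72\ell\kappa\beta\le\alpha/40$ and standard deviation at most $72\ell\kappa/\sqrt T\le\alpha/40$. Its mean squared error is at most $\alpha^2/800$, so Lemma 3.4 applies.

**Privacy.** We prove privacy even if the corrupted party $P_c$ is given every sign $Y$. Trials are independent and a flipped bit affects only one, so it suffices to consider that trial. Whether $P_c$ is blind does not depend on the input, and we treat the two cases separately.

If $P_c$ is sighted, it learns $(J,S,Y)$. By Lemma 4.1, the conditional mean of $Y$ has absolute value at most $\beta$ on both inputs. The two views are within statistical distance $\beta\le\delta$.

Now suppose that $P_c$ is blind. Fix its coins, so that its replies are functions of the seed $\xi$. Let $P_0$ be the uniform law on seeds. Given $(J,S)$, the seed has density $\prod_{i\in S}(1+z_{J,i}v_i)$ with respect to $P_0$. Define

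$$u_{j,h}=\frac1w\sum_{i\in\text{strip }h}z_{j,i}v_i,\qquad\Lambda_j=\prod_{h=1}^r(1+u_{j,h}).$$

Averaging over $S$ and $J$ gives the law of $(\xi,Y)$:

$$P(\xi,y)=\frac{P_0(\xi)}r\sum_{j=1}^r\Lambda_j\Big(\frac12+\frac{yM_j}4\Big). \tag{3}$$

Call $\xi$ *good* if $|u_{j,h}|\le1/(2\sqrt r)$ and $|\sum_hu_{j,h}|\le1/2$ for all $j$ and $h$. By (1) and (2), the seed is bad with $P$-probability at most $(r^2+r)2^{-\ell}\le\delta$. Since $u-u^2\le\ln(1+u)\le u$ for $|u|\le1/2$, a good seed satisfies

$$e^{-3/4}\le\Lambda_j\le e^{1/2}\quad\text{for every }j.$$

Let $P'$ be the law on the neighboring input. At most one entry of $z$ changes, so at most one $u_{j,h}$ changes, by $1/w$. For a good seed, the corresponding $\Lambda_j$ changes by $\Lambda_j/(w(1+u_{j,h}))\le2e^{1/2}/w$. The last factor in (3) lies in $[1/4,3/4]$, and hence

$$\frac{|P'(\xi,y)-P(\xi,y)|}{P(\xi,y)}\le\frac{6e^{5/4}}{rw}\le\frac{21}{36r^2\ell}\le\frac\epsilon2 .$$

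Thus $P\le P'/(1-\epsilon/2)\le e^\epsilon P'$ on good seeds. It follows that $P(E)\le e^\epsilon P'(E)+\delta$ for every event $E$. The ordered pair of neighboring inputs was arbitrary, which completes the proof. □

## C Proof of Theorem 6.1

We use the following published result.

**Theorem C.1** ([16, Theorem 1.2]). *Let $g:\{\pm1\}^n\times\{\pm1\}^n\to\{\pm1\}$ be computed by a deterministic two-party protocol with at most $d$ bits of communication. For independent uniform $x$ and $z$,*

$$\sum_{i=1}^n\big|\mathbb E[g(x,z)x_iz_i]\big|=O(\sqrt d).$$

The same bound holds for $\{0,1\}$-valued $g$, since constants contribute nothing.

### C.1 Accuracy Forces a Three-Way Correlation

Give $P_4,\dots,P_N$ empty sets and treat them as part of $\mathcal F$. Encode $X_1,X_2,X_3\subseteq[n]$ by $x,y,z\in\{\pm1\}^n$, where $+1$ means absent. Write $\chi_i=x_iy_iz_i$, and let $\nu_\rho$ have density $\prod_i(1+\rho\chi_i)$ with respect to the uniform law.

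Under $\nu_\rho$, the union size is binomial with mean $(7-\rho)n/8$. By Chebyshev's inequality, it deviates from this mean by $\alpha n$ or more with probability at most $1/12$. Let $\phi$ indicate that the output is below $7n/8-2\alpha n$, and put $G(\rho)=\mathbb E_{\nu_\rho}\phi$. Accuracy gives $G(0)\le1/4$ and $G(32\alpha)\ge3/4$. Hence some $\rho\in[0,1/2]$ has $G'(\rho)\ge1/(64\alpha)$.

Put each coordinate into a set $Q$ independently with probability $1-\rho$. Since $1+\rho\chi_j=(1-\rho)+\rho(1+\chi_j)$,

$$(1-\rho)G'(\rho)=\mathbb E_Q\sum_{i\in Q}\mathbb E_{\nu_0}\Big[\phi\,\chi_i\prod_{j\notin Q}(1+\chi_j)\Big].$$

The product is a probability density on the coordinates outside $Q$. By averaging, we can fix $Q$ and all inputs outside $Q$ so that, for uniform inputs on $Q$,

$$\Gamma:=\sum_{i\in Q}\mathbb E[\phi\,x_iy_iz_i]\ge\frac1{128\alpha}. \tag{4}$$

This restriction preserves cost, privacy and the number of rounds. From now on, $x,y,z$ are independent and uniform in $\{\pm1\}^Q$. Since $n\delta\le1/4\le1/(256\alpha)$, we also have

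$$\Gamma-n\delta\ge\frac1{256\alpha}. \tag{5}$$

### C.2 Two Lemmas

Let $\omega$ denote all coins, and let $\tau$ consist of $\omega$ and all replies. Then $\tau$ determines all queries and $\phi$. Write $\bar x=\mathbb E[x\mid\tau]$, and define $\bar y$ and $\bar z$ in the same way.

**Lemma C.2.** *Given $\tau$, the inputs $x,y,z$ are independent. The vectors $\bar x,\bar y,\bar z$ are functions of the views of $P_1,P_2,P_3$, respectively. Each has expected squared norm at most $2B$.*

*Proof.* The inputs consistent with $\tau$ form a product $A_1\times A_2\times A_3$. Here $A_p$ is the set of inputs on which $P_p$, with its coins and queries, gives its replies. This proves the first two claims.

Subadditivity of entropy and Pinsker's inequality give $\|\bar x\|_2^2\le2\ln(2^{|Q|}/|A_1|)$, as in [17]. For fixed $(\omega,y,z)$, the possible sets $A_1$ partition the cube into at most $2^B$ parts. The expected logarithm is the entropy of this partition, which is at most $B\ln2$. The other parties are symmetric. □

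**Lemma C.3.** *Suppose that the protocol is $(\epsilon,\delta)$-DP against a coalition not containing $P_1$. If $f\in[-1,1]$ is a function of that coalition's view and of $(y,z)$, then $|\mathbb E[x_if]|\le\epsilon\,\mathbb E|f|+\delta$.*

*Proof.* Suppose first that $f\ge0$. Fix every input bit except $x_i$, and let $f_\pm$ be the mean of $f$ when $x_i=\pm1$. Privacy gives $f_\pm\le e^\epsilon f_\mp+\delta$. Rearranging,

$$|f_+-f_-|\le\tanh(\epsilon/2)(f_++f_-)+\delta .$$

Averaging gives $|\mathbb E[x_if]|\le\epsilon\,\mathbb Ef+\delta/2$. For general $f$, apply this to its positive and negative parts. □

### C.3 The Four Bounds

**Without privacy.** Fix $\omega$ and $y$. By exchanging their replies, $P_1$ and $P_3$ can simulate the whole protocol with $2B$ bits. Theorem C.1 gives $\Gamma=O(\sqrt B)$, so (4) implies $B=\Omega(\alpha^{-2})$.

**Two corruptions.** By conditional independence, $\Gamma=\sum_i\mathbb E[x_i\cdot\phi\,\bar y_i\bar z_i]$. The second factor is a function of the view of $\{P_2,P_3\}$. Lemmas C.2 and C.3 and the Cauchy–Schwarz inequality give

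$$\Gamma-n\delta\le\epsilon\,\mathbb E\sum_i|\bar y_i\bar z_i|\le2\epsilon B .$$

With (5), this proves part 1.

**One corruption.** For $\theta>0$, write $\bar y=y^{\rm big}+y^{\rm small}$, where $y^{\rm big}$ keeps the coordinates of absolute value above $\theta$. Then $\Gamma=\Gamma_{\rm big}+\Gamma_{\rm small}$, where

$$\Gamma_{\rm big}=\sum_i\mathbb E[\phi\,x_i\,y_i^{\rm big}z_i],\qquad\Gamma_{\rm small}=\sum_i\mathbb E[\phi\,x_i\,y_i^{\rm small}z_i].$$

The variable $\phi\,y_i^{\rm big}z_i$ is a function of $P_2$'s view and of $z$. Also, $\|y^{\rm big}\|_1\le\|\bar y\|_2^2/\theta$. The two lemmas give $\Gamma_{\rm big}\le2\epsilon B/\theta+n\delta$. By (5),

$$\frac1{256\alpha}\le\frac{2\epsilon B}\theta+\Gamma_{\rm small}. \tag{6}$$

For any number of rounds, conditioning on $\tau$ gives

$$\Gamma_{\rm small}\le\theta\,\mathbb E\sum_i|\bar x_i\bar z_i|\le2\theta B .$$

Taking $\theta=\sqrt\epsilon$ in (6) yields $1/(256\alpha)\le4\sqrt\epsilon B$, which proves part 2.

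**One corruption and one round.** In this case $P_2$'s query and reply depend only on $(\omega,y)$, and hence so does $y^{\rm small}$. Fix $(\omega,y)$. The weights $y_i^{\rm small}$ are now constants of absolute value at most $\theta$, and $\phi$ is computed by a deterministic $2B$-bit protocol between $P_1$ and $P_3$. Theorem C.1 gives $\Gamma_{\rm small}=O(\theta\sqrt B)$.

Taking $\theta=\epsilon^{1/2}B^{1/4}$ in (6), we obtain $1/\alpha=O(\epsilon^{1/2}B^{3/4})$. Therefore $B=\Omega(\alpha^{-4/3}\epsilon^{-2/3})$, which proves part 3. □
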